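# Curvature-Independent Last-Iterate Convergence in All Monotone Riemannian Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geodesically monotone games extend Rosen's games to players whose actions lie on Riemannian manifolds. Cai, Jordan, Lin, Oikonomou and Vlatakis-Gkaragkounis proved a curvature-independent last-iterate rate under *strong* monotonicity and asked whether such a rate exists without it. We show that it does for any number of players, general-sum losses and arbitrary complete manifolds. No curvature bound and no uniqueness of geodesics is needed. In our uncoupled dynamics, each player uses a mixed strategy and observes the gradient field of its expected loss. After $T$ rounds, the last iterate is an $\tilde O(1/T)$-approximate mixed Nash equilibrium, and its Fréchet means form an $\tilde O(1/T)$-approximate *pure* Nash equilibrium. Up to logarithms, this rate is optimal even in Euclidean space. The pure equilibrium can also be computed deterministically from polynomially many ordinary gradient queries. No such query bound holds for general monotone vector fields.

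## 1 Introduction

Monotone games [20] are among the few classes of multi-player games in which independent learners provably reach a Nash equilibrium. In Euclidean space, the last iterate of optimistic gradient play converges at rate $1/\sqrt T$ [4, 11]. Pulling the iterates toward a fixed anchor, as in Halpern's iteration [12], improves this to the optimal rate $1/T$ [5, 7, 22].

Cai et al. [3] introduced monotone games on Riemannian manifolds. They found that, under strong monotonicity, gradient descent converges linearly at a rate in which curvature does not appear. They left open whether any curvature-independent last-iterate rate holds for merely monotone games. Gradient descent fails there, and both Euclidean remedies meet a geometric obstacle.

1. **Anchoring.** Moving two points toward a common anchor can increase their distance when the curvature is positive. The squared distance to the anchor need not be convex, and its smoothness depends on the curvature.

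2. **Averaging.** The Euclidean analysis of averaged iterates uses the linearity of $y\mapsto\langle F(z),y-z\rangle$. The Riemannian analogue of this function is in general not even convex. Zero-sum games offer the duality gap as a convex substitute, but general-sum games do not.

For monotone vector fields these obstacles cannot be overcome (Proposition 1). A positive answer on all complete manifolds must therefore use more than the usual reduction of a game to a variational inequality.

### 1.1 Our Contributions

> **Main Contribution:** In every smooth monotone game on complete Riemannian manifolds that has an equilibrium, an uncoupled dynamics has last-iterate Nash gap $\tilde O(1/T)$, independently of curvature and dimension. This holds for the mixed strategies being played and for the pure profile of their Fréchet means (Theorem 2).

The proof has two parts. First, we anchor *probability mass* instead of points: each player keeps returning a small fraction of its mixed strategy to its initial action. This operation is a contraction in every metric space, and it drives play to an approximate mixed equilibrium.

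Second, we prove a *purification theorem* (Theorem 1). If a mixed profile has small linearized regret, then its Fréchet means form an approximate pure equilibrium, with only a logarithmic loss. The independence of the players takes the place of Euclidean linearity.

A round of our dynamics reveals more than a single gradient. We therefore also prove a polynomial, curvature-independent bound on the number of ordinary gradient queries (Theorem 3).

**Organization.** Section 2 collects the geometric facts we use. Section 3 defines the games and proves the purification theorem. Section 4 presents the dynamics and its rates, and Section 5 lists open problems. Appendix A states limitations, and Appendices B and C contain the remaining proofs.

### 1.2 Related work on games on Riemannian manifolds

Rates for Riemannian min-max problems with curvature-dependent constants appear in [14, 18, 23]. For monotone vector fields, Hu et al. [13] prove an $O(1/\sqrt T)$ last-iterate rate. They need **two-sided curvature bounds** and an initial distance of at most $4\pi/(9\sqrt K)$ when the upper bound $K$ is positive. Roux et al. [21] obtain a near-optimal duality gap with only logarithmic dependence on curvature, for **two-player zero-sum** games on **Hadamard** manifolds. On Hadamard manifolds the resolvent of a monotone field is nonexpansive [16], so fixed-point rates such as those in [10] apply if the joint resolvent is available. None of these results covers arbitrary curvature.

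Our construction borrows several ideas. Gradient flows of mixed strategies are studied in [1, 6, 8]. In particular, Conger et al. [6, Proposition 1.5] show that Euclidean monotonicity lifts to product measures, and Lemma 4 is a Riemannian, time-discrete relative of that fact. Returning mass to the starting point combines anchoring [12] with stochastic resetting [9]. Solving an implicit step by a short contractive loop follows Nemirovski [19]. Theorem 1 replaces the Minty argument for Euclidean averages [2, 19], and it uses Jensen's inequality for Riemannian means [15].

## 2 Preliminaries & Notation

All manifolds are connected, complete and finite-dimensional. We write $d$ for distance, $\mathrm{Exp}$ for the exponential map and $\Gamma$ for parallel transport along the geodesic under discussion. Products carry the product metric.

### 2.1 Geodesics and the First Variation

Two points $x,y$ may be joined by several minimizing geodesics $c:[0,1]\to\mathcal M$. We fix a Borel selection, made coordinatewise on products, and write

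$$\mathrm{Log}_x(y)=\dot c(0),\qquad \rho_x(y)=\dot c(1).$$

Both vectors have norm $d(x,y)$. We never assume that they depend continuously on $x$ or $y$.

**Lemma 1.** *If $x(s)$ and $y(s)$ are Lipschitz curves, then for almost every $s$,*

$$\tfrac12\tfrac{d}{ds}\,d(x,y)^2=\langle \dot y,\rho_x(y)\rangle-\langle\dot x,\mathrm{Log}_x(y)\rangle .$$

### 2.2 Fréchet Means

A *Fréchet mean* of a bounded random point $X$ is a minimizer of $x\mapsto\mathbb E\,d(x,X)^2$. One always exists, though it need not be unique.

**Lemma 2.** *Every Fréchet mean $\bar x$ of $X$ satisfies $\mathbb E\,\mathrm{Log}_{\bar x}(X)=0$.*

Both lemmas are standard. Appendix B gives proofs that remain valid at the cut locus.

## 3 Mixed Strategies in Geodesically Monotone Games

There are $N\ge2$ players. Player $i$ chooses $y_i\in\mathcal M_i$ and has a continuous loss $l_i$ on $\mathcal M=\prod_i\mathcal M_i$ that is differentiable in $y_i$. Put $F_i=\mathrm{grad}_{y_i}l_i$ and $F=(F_1,\dots,F_N)$.

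**Definition 1 (Smooth Monotone Games).** The game is *monotone* if $s\mapsto\langle F(c(s)),\dot c(s)\rangle$ is nondecreasing along every geodesic $c:[0,1]\to\mathcal M$. It is *$L$-smooth* if $\|\Gamma F_i(c(1))-F_i(c(0))\|\le L\|\dot c(0)\|$ for every such geodesic and every $i$.

By subdivision, it suffices to check both conditions on minimizing geodesics. The definition therefore includes every monotone game of [3] with $L$-smooth losses. Monotonicity implies that each $l_i(\cdot,y_{-i})$ is geodesically convex, and that

$$\langle F(y),\rho_x(y)\rangle\ge\langle F(x),\mathrm{Log}_x(y)\rangle\qquad\text{for all }x,y\in\mathcal M. \tag{1}$$

Every Nash equilibrium $y^*$ satisfies $F(y^*)=0$.

### 3.1 Measuring proximity to Nash equilibrium

**Definition 2 (Linearized Regret).** For a bounded random profile $X$ and an action $z_i\in\mathcal M_i$, let

$$g_i(X;z_i)=\mathbb E\,\langle F_i(X),\rho_{z_i}(X_i)\rangle .$$

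By convexity, this bounds the gain from deviating to $z_i$:

$$\mathbb E\,[\,l_i(X)-l_i(z_i,X_{-i})\,]\le g_i(X;z_i). \tag{2}$$

### 3.2 From mixed to pure equilibria

**Theorem 1 (Purification).** *Consider an $L$-smooth monotone game. Let $X$ be a bounded random profile with pairwise independent coordinates, and let $\bar x_j$ be any Fréchet mean of $X_j$. Fix a player $i$ and put $G=\sum_{j\ne i}g_j(X;\bar x_j)$. Then for all $z_i\in\mathcal M_i$ and $\lambda\in(0,1]$,*

$$l_i(\bar x)-l_i(z_i,\bar x_{-i})\le g_i(X;z_i)+\Big(1+\log\frac1\lambda\Big)G+\frac{L\lambda^2}{2}\,\mathbb E\,d(z_i,X_i)^2 .$$

*Proof.* Let $c$ be the selected geodesic from $z_i$ to $X_i$. Define

$$P_r=(c(r),\bar x_{-i}),\qquad \psi(r)=\mathbb E\,l_i(P_r),\qquad r\in[0,1].$$

Join $P_r$ to $X$ by the geodesic whose $i$-th component traverses $c|_{[r,1]}$ and whose $j$-th component, for $j\ne i$, is the selected geodesic from $\bar x_j$ to $X_j$. Monotonicity along it gives

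$$(1-r)\langle F_i(P_r),\dot c(r)\rangle+\sum_{j\ne i}\langle F_j(P_r),\mathrm{Log}_{\bar x_j}(X_j)\rangle\le(1-r)\langle F_i(X),\rho_{z_i}(X_i)\rangle+\sum_{j\ne i}\langle F_j(X),\rho_{\bar x_j}(X_j)\rangle .$$

For $j\ne i$, the vector $F_j(P_r)$ lies in the fixed space $\mathcal T_{\bar x_j}\mathcal M_j$ and is a function of $X_i$ alone. It is therefore independent of $\mathrm{Log}_{\bar x_j}(X_j)$, which has mean zero by Lemma 2. So the sum on the left vanishes in expectation, and

$$\psi'(r)\le g_i(X;z_i)+\frac{G}{1-r}\qquad(0\le r<1).$$

We use this bound on $[0,1-\lambda]$. On $[1-\lambda,1]$ we combine its value at $1-\lambda$ with smoothness:

$$\psi'(r)\le g_i(X;z_i)+\frac G\lambda+L(r-1+\lambda)\,\mathbb E\,d(z_i,X_i)^2 .$$

Integration shows that $\psi(1)-\psi(0)$ is at most the right side of the theorem. Finally, $\psi(0)=l_i(z_i,\bar x_{-i})$, while convexity and Lemma 2 give

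$$\psi(1)\ge l_i(\bar x)+\langle F_i(\bar x),\mathbb E\,\mathrm{Log}_{\bar x_i}(X_i)\rangle=l_i(\bar x).\qquad\blacksquare$$

**Corollary 1.** *In a smooth monotone game, any Fréchet means of a boundedly supported mixed Nash equilibrium form a pure Nash equilibrium.*

### 3.3 The game structure is necessary

The proof above uses both the product structure of $\mathcal M$ and the fact that each $F_i$ is a gradient. An elementary example shows what happens for a general vector field.

**Proposition 1.** *Consider any deterministic algorithm that starts at $y_0$ on the unit sphere $\mathbb S^{2T+4}$, makes $T$ queries to a vector field and outputs a point. There is a monotone, $1$-Lipschitz field $F$, with a zero at distance $\pi/2$ from $y_0$, for which the output $y$ has $\|F(y)\|=1$.*

## 4 Curvature-Independent Convergence Rates for Monotone Games

**Assumption 1.** The game is monotone and $L$-smooth. It has a Nash equilibrium $y^*$ with $d(y_0,y^*)\le D$, where $y_0$ is the initial profile and $D>0$.

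Fix an integer $m\ge5$, which determines the accuracy, and set

$$h=\frac1{2\sqrt N L},\qquad R=\lceil\log_2(40m^2)\rceil,\qquad p_a=\frac{2(m-a)}{m(m+1)}\quad(0\le a<m).$$

The weights $p_a$ sum to one and satisfy $p_0\le 2/m$ and $p_{a+1}\le(1-1/m)p_a$.

**Arrays and the shift.** An *array* $x=(x_i^a)$ consists of $m$ points of $\mathcal M_i$ for each player $i$. A profile is identified with the array that is constant in $a$. For a set $P$ of players, define

$$w_P(x,x')^2=\sum_{i\in P}\sum_a p_a\,d(x_i^a,x_i'^a)^2 ,$$

and write $w$ when $P$ contains all players. The *shift* $S$ inserts the initial action and discards the last point: $(Sx)_i^0=y_{0,i}$ and $(Sx)_i^{a+1}=x_i^a$. The properties of the weights give, for every profile $z$,

$$w(Sx,Sx')^2\le\big(1-\tfrac1m\big)\,w(x,x')^2, \tag{3}$$

$$w_P(Sx,z)^2\le\tfrac2m\,d(y_0,z)^2+\big(1-\tfrac1m\big)\,w_P(x,z)^2. \tag{4}$$

**Bundles as mixed strategies.** A *bundle* $Y=(Y_i^a)$ consists of $m$ Lipschitz curves $[0,h]\to\mathcal M_i$ for each player. Thus $Y(s)$ is an array for each $s$. We put

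$$W(Y,Z)=\max_{s\in[0,h]}w(Y(s),Z(s)),$$

and identify profiles with constant bundles.

To play a bundle, player $i$ draws a *label* $U_i=(a,s)$, where $a$ has law $p$ and $s$ is independently uniform on $[0,h)$. The player then takes the action $\hat Y_i=Y_i^a(s)$ and faces the vector field

$$F_i^Y(u,y_i)=\mathbb E\,[\,F_i(y_i,\hat Y_{-i})\mid U_i=u\,].$$

In the learning dynamics the labels are independent. Then $F_i^Y$ does not depend on $u$ and is the gradient of player $i$'s expected loss. Our analysis needs only pairwise independence: given any value of $U_i$, each other $U_j$ keeps its law. Theorem 3 exploits this freedom.

Each field $F_i^Y(u,\cdot)$ is monotone and $L$-Lipschitz on $\mathcal M_i$, being an average of such fields. Playing two bundles with the same labels gives

$$\|F_i^Y(u,y_i)-F_i^Z(u,y_i)\|\le L\Big(\sum_{j\neq i}\mathbb E\,d(\hat Y_j,\hat Z_j)^2\Big)^{1/2}\le L\,W(Y,Z). \tag{5}$$

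**Definition 3 (Responses).** A bundle $Z$ is a *$\delta$-response* to $Y$ if, for all $i$, all $a$ and almost all $s$,

$$\big\|\dot Z_i^a(s)+F_i^Y\big((a,s),Z_i^a(s)\big)\big\|\le L\delta .$$

By (5), such a $Z$ is also a $(\delta+W(Y,Z))$-response to itself.

---

**Algorithm 1: Gradient Play with Resetting**

**Require:** initial profile $y_0$, integer $m\ge5$, tolerance $0\le\delta\le D/(6m^2)$.

Let $Y_0$ be the constant bundle $y_0$.

**for** $t=0,1,2,\dots$ **do**

1. Each player $i$ plays its part of $Y_t$ and observes $F_i^{Y_t}$.
2. If $R$ divides $t$, set $x\leftarrow S\,Y_t(h)$.
3. Let $Y_{t+1}$ be a $\delta$-response to $Y_t$ with $Y_{t+1}(0)=x$.

**end for**

---

Each player carries out Steps 2 and 3 alone. With independent labels and $\delta=0$, Step 3 follows the gradient flow of the player's expected loss for time $h$ from each of $m$ points. This version uses no knowledge of $D$. Theorem 3 replaces the flows by Riemannian gradient steps.

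The analysis rests on three estimates. The first shows that repeated responses from a fixed array quickly approach a bundle that responds to itself.

**Lemma 3.** *If $Y'$ and $Z'$ are $\delta$-responses to $Y$ and $Z$ respectively, then*

$$W(Y',Z')\le w(Y'(0),Z'(0))+\tfrac12W(Y,Z)+\delta .$$

The second is the central one. A bundle that responds to itself acts as an implicit step of constant size, and this step is nonexpansive on every manifold. The reason is that the opponents face the whole curve and not just its endpoint.

**Lemma 4.** *If each of $Y$ and $Z$ is a $\delta$-response to itself, then*

$$w(Y(h),Z(h))^2\le w(Y(0),Z(0))^2+2\delta\,W(Y,Z).$$

*Proof.* Play both bundles with the same labels, and let $\dot Y_i,\dot Z_i$ denote the velocities at the label $U_i$. Integrate Lemma 1 along each pair of curves and sum with weights $p_a$. This gives

$$w(Y(h),Z(h))^2-w(Y(0),Z(0))^2=2h\sum_i\mathbb E\big[\langle\dot Y_i,\rho_{\hat Z_i}(\hat Y_i)\rangle-\langle\dot Z_i,\mathrm{Log}_{\hat Z_i}(\hat Y_i)\rangle\big].$$

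Replace $\dot Y_i$ by $-\mathbb E[F_i(\hat Y)\mid U_i]$ and $\dot Z_i$ by $-\mathbb E[F_i(\hat Z)\mid U_i]$. The right side changes by at most

$$4hL\delta\sum_i\mathbb E\,d(\hat Y_i,\hat Z_i)\le4hL\delta\sqrt N\,W(Y,Z)=2\delta\,W(Y,Z).$$

The vectors $\rho_{\hat Z_i}(\hat Y_i)$ and $\mathrm{Log}_{\hat Z_i}(\hat Y_i)$ are functions of $U_i$. By the tower property, the new right side equals

$$-2h\,\mathbb E\big[\langle F(\hat Y),\rho_{\hat Z}(\hat Y)\rangle-\langle F(\hat Z),\mathrm{Log}_{\hat Z}(\hat Y)\rangle\big],$$

which is nonpositive by (1). ∎

The third estimate shows that a self-responding bundle has small regret when its curves nearly join into one path that starts at $y_0$.

**Lemma 5.** *Let $Y$ be a $\delta$-response to itself, and put $\omega=w(Y(0),SY(h))$. For every set $P$ of players and every $z\in\mathcal M$,*

$$\sum_{i\in P}g_i(\hat Y;z_i)\le\sqrt NL\Big(\frac2m\,d(y_0,z)^2+(2\omega+\delta)\,W(Y,z)\Big).$$

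Lemmas 3 and 4, together with the contraction (3), bring the algorithm to such a state and keep it there.

**Lemma 6.** *Under Assumption 1, the iterates satisfy $W(Y_t,y^*)\le5D$ for all $t$. Let*

$$T=\big(\lceil2m\log(3m)\rceil+1\big)R+1=O(m\log^2m).$$

*For every $t\ge T$, the bundle $Y_t$ is a $(21D/m)$-response to itself, and $w(Y_t(0),SY_t(h))\le10D/m$.*

We can now state the main result. The letter $C$ denotes an absolute constant.

**Theorem 2.** *Under Assumption 1, every iterate $Y_t$ of Algorithm 1 with $t\ge T$ has the following properties.*

- **(a) Mixed equilibrium.** *For every $z\in\mathcal M$,*

$$\sum_i\mathbb E\big[l_i(\hat Y_t)-l_i(z_i,\hat Y_{t,-i})\big]\le\frac{250\sqrt NL\,\big(D+d(y_0,z)\big)^2}{m}.$$

- **(b) Pure equilibrium.** *Let $\bar y_i$ be any Fréchet mean of $\hat Y_{t,i}$. Then $d(y_0,\bar y)\le11D$, and for every $i$ and every $z_i\in\mathcal M_i$,*

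$$l_i(\bar y)-l_i(z_i,\bar y_{-i})\le\frac{C\sqrt NL\,\big(D+d(y_{0,i},z_i)\big)^2\log m}{m}.$$

- **(c) Gradient norm.** *For every $i$, $\ \|F_i(\bar y)\|^2\le C\sqrt NL^2D^2\log m/m$.*

*In particular, no player can gain more than $O(\sqrt NLD^2\log^3T/T)$ by moving a distance of at most $D$ from $\bar y$.*

The same guarantee is available from ordinary gradient queries.

**Theorem 3.** *Under Assumption 1, let $0<\epsilon\le LD^2$. There is a deterministic algorithm that, given $N,L,D,\epsilon$, returns a profile $\bar y$ at which no player can gain more than $\epsilon$ by moving a distance of at most $D$, and at which $\|F_i(\bar y)\|^2\le L\epsilon$ for all $i$. It uses $\tilde O\big(N^9(LD^2/\epsilon)^8\big)$ exponential maps and gradient evaluations at pure profiles, followed by one Fréchet mean per player.*

Theorem 3 and Proposition 1 separate games from variational inequalities in the same oracle model.

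**Optimality of the rate.** Yoon and Ryu [22] show that, for every deterministic algorithm making $T$ gradient queries, there is an $L$-smooth biaffine zero-sum game in Euclidean space with $\|y_0-y^*\|\le D$ on which the output has $\|F\|=\Omega(LD/T)$. In such a game, one round of our feedback amounts to one gradient query at the profile of means $\bar y$. The players' total gain from deviating to $z$ is $\langle F(\bar y),y^*-z\rangle$, which equals $D\|F(\bar y)\|$ for some $z$ with $\|z-y_0\|\le2D$. Hence, for two players, parts (a) and (b) are optimal among deterministic dynamics up to logarithmic factors.

**Comparison with the Riemannian extragradient method [13].** The last-iterate bound of [13] gives a Nash gap of order $1/\sqrt T$, with step sizes and constants that depend on curvature. Theorem 2 gives $\tilde O(1/T)$ with no curvature assumption, and it matches the order of their gradient-norm bound up to logarithms. On the other hand, an extragradient iteration costs only two gradient evaluations, so that method is cheaper when the curvature is mild.

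## 5 Conclusions

Smooth monotone games admit a near-optimal last-iterate rate on all complete Riemannian manifolds. Mixing supplies a contraction that the geometry may lack, and independence converts the resulting mixed equilibrium into a pure one.

Three questions remain. What is the best exponent in Theorem 3? Can the gradient norm, like the Nash gap, decrease at rate $\tilde O(1/T)$ in general-sum games? Can the same number of rounds be achieved when the players use only pure strategies?

## A Limitations

The near-optimal rate counts rounds of expected-gradient feedback. We make no optimality claim for the query bound or for the dependence on $N$. The accuracy parameter $m$ is fixed in advance. The Fréchet mean is treated as a geometric primitive: it needs no information about the game, but computing it can be a nonconvex problem. As in [3], monotonicity and smoothness are assumed globally. A player on a compact manifold therefore has a loss that is constant in its own action.

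## B Missing Details of Sections 2 and 3

**Proof of Lemma 1:** Let $c$ be the selected geodesic from $x$ to $y$. For small $u\in\mathcal T_x\mathcal M$ and $v\in\mathcal T_y\mathcal M$, consider the path

$$r\mapsto\mathrm{Exp}_{c(r)}\big((1-r)\Gamma u+r\Gamma v\big).$$

Half the integral of its squared speed is a smooth function $\phi$ of its endpoints. We have $\phi\ge d^2/2$, with equality at $(x,y)$. By the first variation formula, the differential of $\phi$ at $(x,y)$ is

$$(u,v)\mapsto\langle v,\dot c(1)\rangle-\langle u,\dot c(0)\rangle.$$

For almost every $s$, both curves and their squared distance are differentiable. At such an $s$, the difference $\phi-d^2/2$ along the curves has a local minimum, so the two derivatives agree. ∎

**Proof of Lemma 2:** Fix $u\in\mathcal T_{\bar x}\mathcal M$. For $0<r\le1$, the quotients

$$\frac{d(\mathrm{Exp}_{\bar x}(ru),X)^2-d(\bar x,X)^2}{2r}$$

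are uniformly bounded and have nonnegative expectation. The function $\phi$ above shows that their upper limit as $r\downarrow0$ is at most $-\langle u,\mathrm{Log}_{\bar x}(X)\rangle$. The reverse Fatou lemma gives $\langle u,\mathbb E\,\mathrm{Log}_{\bar x}(X)\rangle\le0$. Since $u$ is arbitrary, the mean is zero. ∎

**Proof of Corollary 1:** In a mixed equilibrium, $X_i$ almost surely minimizes player $i$'s expected loss. Hence $\mathbb E[F_i(X)\mid X_i]=0$, and every $g_i(X;\cdot)$ vanishes. Let $\lambda\to0$ in Theorem 1. ∎

**Proof of Proposition 1:** We maintain a subspace $V\subset\mathbb R^{2T+5}$ and a skew-symmetric isometry $A$ of $V$, starting from $V=\{0\}$. Process $y_0$, then the queries in order, then the output.

If the current point $y$ is outside $V$, let $e$ be its normalized component in $V^\perp$. Choose a unit vector $e'$ orthogonal to $V$ and $e$. Add both vectors to $V$, and set $Ae=e'$ and $Ae'=-e$. Answer each query $y$ with $Ay$.

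At the end, $\dim V\le2T+4$. Extend $A$ by zero on $V^\perp$ and put $F(y)=Ay$. This tangent field agrees with all the answers. It has norm one at the output, and it vanishes on the unit vectors of $V^\perp$, which lie at distance $\pi/2$ from $y_0$. Its covariant derivative has norm at most $\|A\|=1$. Along a geodesic, $\ddot c$ is a multiple of $c$, so

$$\tfrac d{ds}\langle Ac,\dot c\rangle=\langle A\dot c,\dot c\rangle+\langle Ac,\ddot c\rangle=0.$$

Thus $F$ is monotone. ∎

## C Missing Details of Section 4

**Proof of Lemma 3:** Fix $i$ and $a$, and let $e(s)$ be the distance between the corresponding curves of $Y'$ and $Z'$. By (5), these curves follow the same field $-F_i^Y((a,s),\cdot)$ with errors at most $L\delta$ and $L\delta+LW(Y,Z)$. Since $F_i^Y((a,s),\cdot)$ is monotone, Lemma 1 gives

$$e\,\dot e\le L\big(W(Y,Z)+2\delta\big)e$$

almost everywhere. The function $e$ is Lipschitz, and $\dot e=0$ almost everywhere on $\{e=0\}$. Therefore

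$$e(s)\le e(0)+hL\big(W(Y,Z)+2\delta\big). \tag{6}$$

Take the weighted $\ell^2$ norm over $i$ and $a$, and use $\sqrt NhL=1/2$. ∎

**Proof of Lemma 5:** Apply Lemma 1 to each curve of a player $i\in P$ and to the constant curve $z_i$. As in the proof of Lemma 4,

$$w_P(Y(h),z)^2-w_P(Y(0),z)^2\le-2h\sum_{i\in P}g_i(\hat Y;z_i)+\delta\,W(Y,z).$$

By (4),

$$w_P(Y(h),z)^2\ge w_P(SY(h),z)^2-\tfrac2m\,d(y_0,z)^2.$$

The inequality $\alpha^2-\beta^2\le2\alpha(\alpha-\beta)$ and the triangle inequality give

$$w_P(Y(0),z)^2-w_P(SY(h),z)^2\le2\omega\,W(Y,z).$$

Combine the three displays and use $1/(2h)=\sqrt NL$. ∎

**Proof of Lemma 6:** Put $\theta=D/m^2$, so that $\delta\le\theta/6$. For $k\ge0$, define

$$x_k=SY_{kR}(h),\qquad Z_k=Y_{(k+1)R}.$$

Then $x_0=y_0$ and $x_{k+1}=SZ_k(h)$. Also $Y_t(0)=x_k$ whenever $kR<t\le(k+1)R$.

*Step 1: boundedness.* We prove three statements by induction on $k$:

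- $w(x_k,y^*)\le2D$;
- $W(Y_t,y^*)\le5D$ for $t\le(k+1)R$;
- $Z_k$ is a $\theta$-response to itself.

Suppose that $w(x_k,y^*)\le2D$ and $W(Y_{kR},y^*)\le5D$, as is true for $k=0$. The constant bundle $y^*$ is a $0$-response to itself. So Lemma 3 gives, successively for $kR\le t<(k+1)R$,

$$W(Y_{t+1},y^*)\le2D+\tfrac52D+\delta\le5D.$$

In particular, $W(Y_{kR+1},Y_{kR})\le10D$.

For $kR<t<(k+1)R$, the bundles $Y_{t+1}$ and $Y_t$ start from the same array. Lemma 3 gives $W(Y_{t+1},Y_t)\le\frac12W(Y_t,Y_{t-1})+\delta$. Hence

$$W(Z_k,Y_{(k+1)R-1})\le20D\,2^{-R}+2\delta\le\tfrac56\theta,$$

and $Z_k$ is a $\theta$-response to itself. Now (4) and Lemma 4 give

$$w(x_{k+1},y^*)^2\le\frac{2D^2}m+\Big(1-\frac1m\Big)\big(4D^2+10\theta D\big)\le4D^2-\frac{2D^2}m+\frac{10D^2}{m^2}\le4D^2,$$

because $m\ge5$. This completes the induction.

*Step 2: the arrays stabilize.* Put $\Delta_k=w(x_{k+1},x_k)$, so that $\Delta_0\le3D$. Let $(k+1)R\le t<(k+2)R$. The bundle $Y_{t+1}$ is a $\theta$-response to $Y_t$ starting from $x_{k+1}$, and $Z_k$ is a $\theta$-response to itself starting from $x_k$. By Lemma 3,

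$$W(Y_{t+1},Z_k)\le\Delta_k+\tfrac12W(Y_t,Z_k)+\theta.$$

Since $Y_{(k+1)R}=Z_k$, it follows that

$$W(Y_t,Z_k)\le2(\Delta_k+\theta)\qquad\text{for }(k+1)R\le t\le(k+2)R. \tag{7}$$

Apply (3), Lemma 4 and (7) to the pair $Z_{k+1},Z_k$:

$$\Delta_{k+1}^2\le\big(1-\tfrac1m\big)\big(\Delta_k^2+4\theta(\Delta_k+\theta)\big)=\big(1-\tfrac1m\big)(\Delta_k+2\theta)^2 .$$

Thus $\Delta_{k+1}\le(1-\frac1{2m})(\Delta_k+2\theta)$, which gives

$$\Delta_k\le3De^{-k/(2m)}+(4m-2)\theta .$$

For $k\ge2m\log(3m)$, we conclude that $\Delta_k+\theta\le5D/m$.

*Step 3: all later iterates.* Given $t\ge T$, choose $k$ with $(k+1)R<t\le(k+2)R$. Then $k\ge2m\log(3m)$. By (7), both $Y_t$ and $Y_{t-1}$ lie within $10D/m$ of $Z_k$. So $Y_t$ responds to itself with tolerance $\delta+20D/m\le21D/m$. Finally, $Y_t(0)=SZ_k(h)$, and (3) gives

$$w(Y_t(0),SY_t(h))\le W(Z_k,Y_t)\le10D/m.\qquad\blacksquare$$

**Proof of Theorem 2:** Fix $z\in\mathcal M$ and put $r=d(y_0,z)$. Lemma 6 gives $W(Y_t,z)\le6D+r$. By Lemmas 5 and 6, every set $P$ of players satisfies

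$$\sum_{i\in P}g_i(\hat Y_t;z_i)\le\frac{\sqrt NL}m\big(2r^2+41D(6D+r)\big)\le\frac{250\sqrt NL(D+r)^2}m. \tag{8}$$

Together with (2), this proves (a).

For (b), the definition of the Fréchet means gives

$$\mathbb E\,d(\bar y,\hat Y_t)^2\le\mathbb E\,d(y^*,\hat Y_t)^2\le25D^2.$$

Hence $d(\bar y,y^*)\le10D$ and $d(y_0,\bar y)\le11D$. Put $r_i=d(y_{0,i},z_i)$. The three quantities in Theorem 1, with $X=\hat Y_t$, are bounded as follows.

- Inequality (8) with $P=\{i\}$ and $z=(z_i,y_{0,-i})$ gives $g_i(\hat Y_t;z_i)\le250\sqrt NL(D+r_i)^2/m$.
- Inequality (8) with $P=\{j:j\ne i\}$ and $z=\bar y$ gives $G\le250\sqrt NL(12D)^2/m$.
- Lemma 6 gives $\mathbb E\,d(z_i,\hat Y_{t,i})^2\le(6D+r_i)^2$.

Theorem 1 with $\lambda=1/m$ now proves (b).

For (c), smoothness gives $\|F_i(\bar y)\|\le L\,d(\bar y,y^*)\le10LD$. The action $z_i=\mathrm{Exp}_{\bar y_i}(-F_i(\bar y)/L)$ therefore has $r_i\le21D$. By smoothness along this geodesic, deviating to $z_i$ lowers player $i$'s loss by at least $\|F_i(\bar y)\|^2/(2L)$. Part (b) then gives (c).

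The last assertion follows from (b), because $r_i\le12D$ whenever $d(\bar y_i,z_i)\le D$, and $m=\Omega(T/\log^2T)$. ∎

**Proof of Theorem 3:** Take $\delta=D/(6m^2)$. By Theorem 2, it suffices to simulate $T=\tilde O(m)$ rounds for some $m=\tilde O(\sqrt NLD^2/\epsilon)$.

*Labels.* Split the circle $\mathbb R/\mathbb Z$ into arcs of lengths $p_a$, and map each arc affinely onto $[0,h)$. This identifies a label with a uniform point of the circle, and $\hat Y_j$ with a function on the circle. We use the standard pairwise independent family $U_j=\alpha+j\beta$, where $\alpha$ and $\beta$ are independent and uniform (cf. [17]). Then

$$F_i^Y(u,y)=\int_0^1F_i\Big(y,\big(\hat Y_j(u+(j-i)\beta)\big)_{j\ne i}\Big)\,d\beta .$$

*Steps.* Put

$$B=2D\Big(\sum_a p_a^{-1}\Big)^{1/2}+10mD=O\big(mD\sqrt{\log m}\big),\qquad n=\lceil7N^2B/\delta\rceil .$$

Build each new curve from $n$ geodesic pieces of duration $h/n$. Suppose a piece begins at the point $y$ with label $u_0$. Let $v$ be the average of the integrand above, with $u=u_0$, over $\beta\in\{0,1/n,\dots,(n-1)/n\}$. The piece is $s\mapsto\mathrm{Exp}_y(-sv)$.

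We show by induction over rounds and pieces that this construction meets the tolerance in Definition 3. Step 1 in the proof of Lemma 6 applies to the rounds already completed. So the current bundle $Y$ and the current array $x$ satisfy $W(Y,y^*)\le5D$ and $w(x,y^*)\le2D$.

*A priori bounds.* Put $b_a=d(x_i^a,y_i^*)+10D$. By Cauchy–Schwarz, $\sum_ab_a\le B$. Compare with the constant bundle $y^*$ in (6). As long as the curve from $x_i^a$ meets the tolerance, it stays within $d(x_i^a,y_i^*)+3D$ of $y_i^*$. At such points, (5) and smoothness give

$$\|F_i^Y(u,y)\|\le L\,d(y,y_i^*)+5LD\le L(b_a-2D). \tag{9}$$

The curve thus has speed at most $Lb_a$ and length at most $b_a/2$. Its endpoints lie within $b_a$ of $y_i^*$.

Apply these bounds to the preceding round. Adding the lengths of the curves and the jumps between them shows that each $\hat Y_j$ has total variation at most $3B$ around the circle. This is trivially true for $Y_0$ as well.

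*The next piece.* Let $u$ be any label on the piece. The two labels

$$u+(j-i)\beta\qquad\text{and}\qquad u_0+(j-i)\lfloor n\beta\rfloor/n$$

differ by at most $N/n$, and the first is uniform on the circle. By Fubini's theorem, the variation of $\hat Y_j$ on a uniformly placed arc of length $2N/n$ has expectation at most $6NB/n$. Summing over $j$ gives

$$\|v-F_i^Y(u,y)\|\le6N^2LB/n\le L\delta .$$

With (9), this implies $\|v\|\le LB$. The velocity along the piece is the parallel transport of $-v$, and $F_i^Y(u,\cdot)$ is $L$-Lipschitz. The error in Definition 3 is therefore at most

$$\frac{6N^2LB}n+\frac{Lh}n\|v\|\le\frac{7N^2LB}n\le L\delta .$$

This completes the induction.

*Count.* A round uses $Nmn^2$ gradient evaluations and $Nmn$ exponential maps, where $n=\tilde O(N^2m^3)$. The total over $T$ rounds is $\tilde O(N^5m^8)=\tilde O\big(N^9(LD^2/\epsilon)^8\big)$. ∎
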